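# Approximate concavity of probability functions with independent heavy-tailed factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Prékopa–Borell convexity theory of probability functions does not cover independent heavy-tailed factors, because a product of two α-concave measures with α < 0 need not be quasi-concave. We show that the theory holds approximately at high reliability, uniformly in the number and dimensions of the factors. For finite α < 0, every product of α-concave probability measures agrees with a log-concave set function up to $O(r^{1+\theta})$ on closed sets of measure $1-r$. The exponent θ > 0 and the constant depend only on α. The same holds for all multivariate stable laws of index $-1/\alpha<2$.

Consequently, if the gain function is upper semicontinuous and jointly quasi-concave, every local maximum of the probability function with positive value has risk at most $r^*+O((r^*)^{1+\theta})$, where $r^*$ is the optimal risk. For jointly concave gains that are Lipschitz in the decision, a compact convex feasible set and $r^*\le 1/2$, a stochastic quasi-gradient method reaches this accuracy, up to prescribed tolerances, in a number of steps independent of dimension. The exponent $1+\theta$ tends to 2 as α → 0, and no exponent above 2 is possible.

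**Keywords:** probability function, chance constraint, α-concavity, heavy tails, Brunn–Minkowski inequality, stable law, stochastic quasi-gradient method.

## Contents

1. Introduction
2. Products of α-concave measures
3. Log-concave approximation of product measures
4. Approximate optimization of probability functions
5. Conclusions

## 1 Introduction

Let a decision $x$ and a random vector $\omega$ produce a gain $f(x,\omega)$. The reliability and the risk of the decision are

$$F(x)=\mathbf P\{f(x,\omega)\ge c\},\qquad r(x)=1-F(x).$$

Local methods for maximizing $F$ are justified by the theorem of Prékopa [18] and Borell [7]: if $f$ is jointly quasi-concave and $\mathbf P$ is α-concave, then $F$ is α-concave. Negative values of α admit heavy-tailed laws, such as those of Student and Pareto. The theorem, however, requires α-concavity of the *joint* law of all random factors. For α < 0 this can fail as soon as there are two independent sources of randomness.

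**Example 1.1** *(Independent suppliers). Orders $x_1,\dots,x_N\ge0$ are placed with suppliers whose capacities $y_i\ge0$ are independent, with $\mathbf P\{y_i\ge y\}=(1+y)^{-\nu}$. Each capacity has a $(-1/\nu)$-concave law. All orders are met when the jointly concave function $\min_i(y_i-x_i)$ is nonnegative, so*

$$F(x)=\prod_{i=1}^N(1+x_i)^{-\nu}.$$

*For $N\ge2$ none of the sets $\{F\ge p\}$, $0<p<1$, is convex.*

**Example 1.2** *(Safety of a trajectory). A system evolves by $z_{k+1}=Mz_k+x_k+\omega_k$. The controls $x_k$ are chosen in advance, and the shocks $\omega_k$ are independent multivariate Student vectors. The state should stay in a closed convex set $S$ for $N$ periods. Here $f=-\max_{k\le N}\operatorname{dist}(z_k,S)$ is jointly concave and $c=0$. The number of independent heavy-tailed factors grows with the horizon.*

Let us recall what is known. Norkin [17] smoothed $F$ by adding an independent random variable to $f$ and maximized the result by the stochastic quasi-gradient method [10]. He noted that the concavity of the smoothed function is governed by that of a product measure, and computed the latter for factors with nonnegative concavity parameters [17, Section 3.3]. Borell's rule for products [7] also excludes two factors with negative parameters. Later global stochastic approximation schemes, such as [4], rely on log-concave laws.

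Henrion and Strugarek [12], van Ackooij and Malick [1], Laguel et al. [13] and Zhang and Lisser [21] proved exact convexity of $\{F\ge p\}$ for $p$ above a problem-dependent threshold. Their results use separable constraints or elliptical laws. By Example 1.1, no such threshold exists in our setting. The convex safe approximations of Nemirovski and Shapiro [16] need no concavity of the measure, but they remain conservative at small risk. For one Pareto variable with $\nu>1$, the conditional value-at-risk approximation of an upper tail constraint at level $r$ forces the risk below $r/e$.

In convex geometry, Brunn–Minkowski inequalities for product measures are known for unconditional sets [15], and Ehrhard-type inequalities have been studied for radial laws [8]. One obstacle to dimension-free statements is that products of heavy-tailed laws have no dimension-free concentration [5].

In this paper we prove that the loss of convexity is nevertheless of higher order in the risk. Let $\mathbf P$ be a product of any number of α-concave probability measures, $-\infty<\alpha<0$. Let $f$ be upper semicontinuous and jointly quasi-concave. We construct a convex function $G$ such that

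$$r(x)\le G(x)\le r(x)+C_\alpha\,r(x)^{1+\theta}\qquad\text{whenever } r(x)\le 1/2 .$$

The constants depend on α alone, and $1+\theta=2/(1+|\alpha|)$ when $|\alpha|\le1/2$. No symmetry, monotonicity, separability or smoothness of $f$ is assumed. The underlying result, Theorem 3.1, is a Brunn–Minkowski inequality for arbitrary closed sets. Its consequences for local solutions and for Norkin's method are Theorems 4.2 and 4.3.

The proof has three steps.

1. A symmetrization reduces all factors to Pareto variables and all sets to increasing sets.
2. A Pareto variable is exponential with a random rate, so Prékopa's theorem applies once the rates are fixed.
3. The conditional risk given the rates is rarely large. The logarithms of the rates do not satisfy a logarithmic Sobolev inequality, but they satisfy one for nondecreasing functions. After the first step these are the only functions needed.

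The individual tools are known and are credited where they are used.

## 2 Products of α-concave measures

### 2.1 Notations

Throughout, $-\infty<\alpha<0$ and $\nu=-1/\alpha$. Put

$$\sigma^2=\begin{cases}1/(\nu-1),&\nu\ge2,\\ 4/\nu^2,&\nu\le2,\end{cases}\qquad \theta=\frac1{1+2\sigma^2},$$

$$d=\max(1,2\sigma),\qquad C=\tfrac12+4^{\sigma}\exp(2\sigma^2+12\sigma^4).$$

The approximation error is described by the increasing function

$$\Psi(r)=r+\frac{C\,r^{1+\theta}}{(1-r)^{d}},\quad 0\le r<1,\qquad \Psi(1)=+\infty .$$

**Definition 2.1** *Let $0<\lambda<1$. Closed sets $A_0,A_1,A$ form a λ-triple if $(1-\lambda)A_0+\lambda A_1\subseteq A$. A Borel probability measure $\mu$ on $\mathbb R^m$ is α-concave if for every $\lambda$ and every λ-triple*

$$\mu(A)^\alpha\le(1-\lambda)\mu(A_0)^\alpha+\lambda\mu(A_1)^\alpha,\qquad 0^\alpha=+\infty .$$

An α-concave measure is also α′-concave for $\alpha'<\alpha$. Factors with different parameters are therefore covered by the smallest parameter.

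**Definition 2.2** *The class $\mathcal P_\alpha$ consists of the affine images of finite products of α-concave probability measures, together with their weak limits.*

This class is closed under products and affine maps, and hence under convolution.

We use three classical facts.

**(F1)** If a probability density $p$ on $\mathbb R^m$ is such that $p^{-1/(m+\nu)}$ is convex, with the value $+\infty$ allowed, then its measure is α-concave [7].

**(F2)** A measure $\mu$ with log-concave density satisfies $\mu(A)\ge\mu(A_0)^{1-\lambda}\mu(A_1)^\lambda$ for every λ-triple [7, 19].

**(F3)** Two bounded functions of independent real random variables, both nonincreasing in every variable, have nonnegative covariance. This is Harris' inequality [11].

### 2.2 Examples

**Example 2.1** *Let $\pi$ be the Pareto law on $\mathbb R_+$, with $\pi([y,\infty))=(1+y)^{-\nu}$. By (F1) it is α-concave. So is the multivariate Student law with $\nu$ degrees of freedom. Every log-concave law is α-concave as well. Any finite independent collection of such vectors has its law in $\mathcal P_\alpha$.*

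**Example 2.2** *For $0<\nu<2$ every $\nu$-stable law on $\mathbb R^m$ belongs to $\mathcal P_\alpha$. Indeed, the totally skewed stable law on the line is a limit of affinely normalized sums of independent Pareto variables. A stable vector with finitely supported spectral measure is an affine image of independent totally skewed variables [20, Chapter 2]. A general spectral measure is a weak limit of finitely supported ones, and the characteristic functions then converge.*

### 2.3 Reduction to Pareto variables

A set $B\subseteq\mathbb R^N_+$ is *increasing* if $B+\mathbb R^N_+\subseteq B$. The following construction is a symmetrization in the manner of Steiner and Ehrhard [9].

**Lemma 2.1** *Let $\mathbf P=\mu_1\times\dots\times\mu_N$, where $\mu_i$ is α-concave on $\mathbb R^{m_i}$. To every closed set $A$ one can assign a closed increasing set $A^*\subseteq\mathbb R^N_+$ so that $\pi^N(A^*)=\mathbf P(A)$ and λ-triples are sent to λ-triples.*

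**Proof.** We replace the blocks $\omega_i$ by scalars $y_i\ge0$ one at a time. Suppose the first $i-1$ blocks have been replaced, and the current set $A$ is closed and increasing in $y_1,\dots,y_{i-1}$. Write $z$ for all coordinates other than $\omega_i$, and put

$$u_A(z)=\mu_i\{\omega_i:(\omega_i,z)\in A\},\qquad A'=\{(y_i,z):\ y_i\ge0,\ u_A(z)\ge(1+y_i)^{-\nu}\}.$$

By Fatou's lemma $u_A$ is upper semicontinuous, so $A'$ is closed. It is increasing in $y_1,\dots,y_i$. Under $\pi$ the variable $(1+y_i)^{-\nu}$ is uniform on $(0,1]$. Hence the section of $A'$ at $z$ has $\pi$-measure $u_A(z)$, and by Fubini's theorem the total measure is preserved.

The defining inequality of $A'$ can be written as $1+y_i\ge u_A(z)^\alpha$. Let $A_0,A_1,A$ be a λ-triple, and let $(y^0,z^0)\in A_0'$ and $(y^1,z^1)\in A_1'$. The sections of $A_0,A_1,A$ at $z^0$, $z^1$ and $z=(1-\lambda)z^0+\lambda z^1$ form a λ-triple. Therefore

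$$u_A(z)^\alpha\le(1-\lambda)u_{A_0}(z^0)^\alpha+\lambda u_{A_1}(z^1)^\alpha\le1+(1-\lambda)y^0+\lambda y^1 .$$

Thus $A_0',A_1',A'$ is a λ-triple. After $N$ steps we obtain $A^*$. ∎

## 3 Log-concave approximation of product measures

### 3.1 Randomization of rates

Let $t=(t_1,\dots,t_N)$ have independent coordinates with density $\exp(\nu t_i-e^{t_i})/\Gamma(\nu)$, so that each $e^{t_i}$ has the gamma law with shape $\nu$. In this section $\mathbf E$ denotes expectation over $t$.

Let $\mathbf Q_t$ be the product of the exponential laws with rates $e^{t_1},\dots,e^{t_N}$. The classical identity $\mathbf E\exp(-ye^{t_i})=(1+y)^{-\nu}$ gives

$$\pi^N=\mathbf E\,\mathbf Q_t. \tag{3.1}$$

Until the end of Section 3.3 we fix a closed increasing set $B\subseteq\mathbb R^N_+$ with $\pi^N(B)=1-r$, $0<r<1$. Define

$$W(t)=\mathbf Q_t(B),\qquad s(t)=1-W(t),\qquad V(t)=-\ln W(t).$$

These functions are smooth, $0<s<1$, and $\mathbf Es=r$. Raising a rate makes the corresponding coordinate stochastically smaller, so $s$ and $V$ are nondecreasing in every $t_i$. For any $y\in B$ we have $V(t)\le\sum_i y_ie^{t_i}$. Hence all moments of $V$ are finite.

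**Lemma 3.1** *For all $t$,*

$$\|\nabla\ln s\|^2\le2\ln(1/s),\qquad \|\nabla V\|\le2(1+V).$$

**Proof.** The gradient in $t$ of the log-density of $\mathbf Q_t$ is the vector $S$ with coordinates $S_i=1-e^{t_i}y_i$. Writing $\mathbf E_t$ for expectation under $\mathbf Q_t$, we have

$$\nabla\ln s=\mathbf E_t[S\mid B^c],\qquad \nabla V=-\mathbf E_t[S\mid B].$$

Under $\mathbf Q_t$ the $S_i$ are independent, and $\mathbf E_te^{aS_i}=e^a/(1+a)$ for $a>-1$. Let $M$ be an event of positive probability and $a$ a vector with all $a_i>-1$. Jensen's inequality gives

$$\langle a,\mathbf E_t[S\mid M]\rangle\le\ln\frac1{\mathbf Q_t(M)}+\sum_i\bigl(a_i-\ln(1+a_i)\bigr). \tag{3.2}$$

First take $M=B^c$ and $a=\nabla\ln s$. Since $s$ is nondecreasing, $a_i\ge0$, and so $a_i-\ln(1+a_i)\le a_i^2/2$. Then (3.2) yields $\|a\|^2\le\ln(1/s)+\|a\|^2/2$, which is the first estimate.

Next, if $\nabla V\ne0$, take $M=B$ and $a=-\nabla V/(2\|\nabla V\|)$. Now $|a_i|\le1/2$, so $a_i-\ln(1+a_i)\le a_i^2$. Thus $\|\nabla V\|/2\le V+1/4$. ∎

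### 3.2 A logarithmic Sobolev inequality for monotone functions

Write $\operatorname{Ent}\varphi=\mathbf E(\varphi\ln\varphi)-\mathbf E\varphi\,\ln\mathbf E\varphi$. Logarithmic Sobolev inequalities restricted to monotone functions were obtained by Bonnefont and Joulin [6], and the next lemma is of their type. We give a direct proof by the Bakry–Émery method [3].

**Lemma 3.2** *Let $h:\mathbb R^N\to\mathbb R$ be smooth and nondecreasing in every variable, with $\mathbf E(1+|h|)e^h<\infty$. Then*

$$\operatorname{Ent}(e^h)\le\frac{\sigma^2}2\,\mathbf E\bigl(\|\nabla h\|^2e^h\bigr). \tag{3.3}$$

*If $h$ and $\nabla h$ are bounded, then also*

$$\operatorname{Var}h\le\sigma^2\,\mathbf E\|\nabla h\|^2. \tag{3.4}$$

**Proof.** Inequality (3.4) follows by applying (3.3) to $\varepsilon h$ and letting $\varepsilon\downarrow0$. By subadditivity of entropy for product measures [14, Chapter 5], it suffices to prove (3.3) for $N=1$.

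Put $U(t)=e^t-\nu t$. It is enough to treat the probability measure $\gamma$ proportional to $e^{-U}dt$ on an interval $[-R,R]$, and then let $R\to\infty$. Multiplying $h'$ by cut-off functions, we may also assume that $h'$ vanishes near $\pm R$.

Let $\varphi(u,t)$ solve

$$\partial_u\varphi=\varphi''-U'\varphi',\qquad \varphi'(u,\pm R)=0,\qquad \varphi(0,\cdot)=e^h,$$

where primes denote derivatives in $t$. The solution is smooth and positive, and it tends uniformly to $\int e^hd\gamma$ as $u\to\infty$. Its derivative $\psi=\varphi'$ solves $\partial_u\psi=\psi''-U'\psi'-U''\psi$ with zero boundary values. By the maximum principle $\psi\ge0$.

Thus $v=(\ln\varphi)'$ is nonnegative and vanishes at $\pm R$. With $I(u)=\int v^2\varphi\,d\gamma$, integration by parts gives the standard identities

$$\frac d{du}\operatorname{Ent}_\gamma\varphi=-I,\qquad \frac{dI}{du}=-2\int\bigl((v')^2+U''v^2\bigr)\varphi\,d\gamma .$$

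Let $b=\min(1,\nu/2)$, so that $b(\nu-b)=1/\sigma^2$. From $(v'+bv)^2\ge0$ we get $(v')^2\ge-b(v^2)'-b^2v^2$. Moreover, because $v\ge0$,

$$-\int(v^2)'\varphi\,d\gamma=\int v^2(v-U')\varphi\,d\gamma\ge\int v^2(\nu-e^t)\varphi\,d\gamma .$$

Since $U''=e^t$ and $b\le1$, it follows that

$$-\frac12\frac{dI}{du}\ge\int v^2\bigl((1-b)e^t+b\nu-b^2\bigr)\varphi\,d\gamma\ge\frac I{\sigma^2}.$$

Hence $\operatorname{Ent}_\gamma(e^h)=\int_0^\infty I\,du\le\sigma^2I(0)/2$. ∎

### 3.3 Accuracy of the approximation

The next two proofs use Herbst's differential inequality (see [14]). The second also uses the iteration of Aida and Stroock [2].

**Lemma 3.3** *For $q\ge1$,*

$$\mathbf Es^q\le r^{\,q(1+\sigma^2)/(1+q\sigma^2)}.$$

*In particular $\mathbf Es^2\le r^{1+\theta}$.*

**Proof.** Let $M(q)=\mathbf Es^q$. Apply (3.3) to $h=q\ln s$ and use Lemma 3.1:

$$qM'-M\ln M\le\sigma^2q^2\,\mathbf E\bigl(s^q\ln(1/s)\bigr)=-\sigma^2q^2M'.$$

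For $\ell=-\ln M$ this reads $q(1+\sigma^2q)\ell'\ge\ell$. Hence $\ell(q)(1+\sigma^2q)/q$ is nondecreasing. It remains to note that $\ell(1)=\ln(1/r)$. ∎

**Lemma 3.4** *For $p\ge1$,*

$$\bigl(\mathbf E(1+V)^p\bigr)^{1/p}\le4^\sigma e^{2p\sigma^2}(1-r)^{-d}.$$

**Proof.** The function $Z=\ln(1+V)$ is nonnegative and nondecreasing, and $\|\nabla Z\|\le2$ by Lemma 3.1. By (3.3), for $p>0$,

$$\frac d{dp}\Bigl(\frac1p\ln\mathbf Ee^{pZ}\Bigr)=\frac{\operatorname{Ent}(e^{pZ})}{p^2\,\mathbf Ee^{pZ}}\le2\sigma^2 .$$

Integrating from $p=0$ gives

$$\bigl(\mathbf E(1+V)^p\bigr)^{1/p}\le\exp(\mathbf EZ+2p\sigma^2). \tag{3.5}$$

To bound $\mathbf EZ$, put $M(a)=\mathbf Ee^{-aZ}$ for $a>0$. Inequality (3.4), applied to $-e^{-aZ/2}$, gives

$$(1-\sigma^2a^2)M(a)\le M(a/2)^2 .$$

Iterate this from $a=1/(2\sigma)$. Since $M(2^{-k}a)^{2^k}\to e^{-a\mathbf EZ}$, we obtain

$$M(a)\le e^{-a\mathbf EZ}\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le2e^{-a\mathbf EZ}.$$

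Here the logarithm of the product is at most $\frac43\sum_k2^k4^{-k-1}=\frac23<\ln2$.

On the other hand, $e^{-Z}\ge e^{-V}=W$. Therefore $M(a)\ge\mathbf EW^a\ge(1-r)^{\max(1,a)}$. The two bounds give $e^{\mathbf EZ}\le4^\sigma(1-r)^{-d}$, and (3.5) completes the proof. ∎

**Lemma 3.5** *We have $-\ln(1-r)\le\mathbf EV\le\Psi(r)$.*

**Proof.** The lower bound is Jensen's inequality. For the upper bound, write

$$V=\sum_{j\ge1}\frac{s^j}j\le s+\frac{s^2}2+s^3(1+V).$$

Apply Hölder's inequality to the last term, with exponents $p=1+6\sigma^2$ and $p'=1+1/(6\sigma^2)$. Since $1+3p'\sigma^2=\frac32(1+2\sigma^2)$, Lemma 3.3 gives

$$\bigl(\mathbf Es^{3p'}\bigr)^{1/p'}\le r^{\,2(1+\sigma^2)/(1+2\sigma^2)}=r^{1+\theta}.$$

Together with Lemmas 3.3 and 3.4 this yields

$$\mathbf EV\le r+r^{1+\theta}\Bigl(\tfrac12+4^\sigma e^{2\sigma^2+12\sigma^4}(1-r)^{-d}\Bigr)\le\Psi(r).\qquad∎$$

### 3.4 The main theorem

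**Theorem 3.1** *Let $\mathbf P\in\mathcal P_\alpha$ be a measure on $\mathbb R^m$. There is a function $\mathcal G$ on the closed subsets of $\mathbb R^m$, with values in $[0,+\infty]$, such that:*

*(i) for every λ-triple, $\mathcal G(A)\le(1-\lambda)\mathcal G(A_0)+\lambda\mathcal G(A_1)$;*

*(ii) for every closed set, $-\ln\mathbf P(A)\le\mathcal G(A)\le\Psi(1-\mathbf P(A))$.*

*Moreover, every λ-triple satisfies*

$$\mathbf P(A)\ge\bigl(1-(1-\lambda)r_0-\lambda r_0^{1+\theta}\bigr)\,e^{-\lambda\Psi(r_1)},\qquad r_j=1-\mathbf P(A_j). \tag{3.6}$$

**Proof.** *Products.* Let $\mathbf P$ be a product of $N$ α-concave measures. With the sets $A^*$ of Lemma 2.1, define

$$\mathcal G(A)=-\mathbf E\ln\mathbf Q_t(A^*).$$

For a λ-triple, let $W_0,W_1,W$ be the $\mathbf Q_t$-measures of $A_0^*,A_1^*,A^*$. By Lemma 2.1 and (F2),

$$W\ge W_0^{1-\lambda}W_1^\lambda\quad\text{for all }t. \tag{3.7}$$

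Taking logarithms and expectations proves (i). Statement (ii) is Lemma 3.5 when $0<\mathbf P(A)<1$. It is trivial otherwise, because $\mathbf Q_t$ and $\pi^N$ have the same null sets.

The functions $W_0$ and $W_1$ are nonincreasing in $t$. So (3.1), (3.7) and (F3) give

$$\mathbf P(A)\ge\mathbf EW_0^{1-\lambda}\cdot\mathbf EW_1^\lambda .$$

By Jensen's inequality and (ii), the second factor is at least $e^{-\lambda\Psi(r_1)}$. For the first factor put $s_0=1-W_0$ and note that

$$W_0^{1-\lambda}\ge(1-s_0)(1+\lambda s_0)=1-(1-\lambda)s_0-\lambda s_0^2 .$$

Now $\mathbf Es_0=r_0$ and $\mathbf Es_0^2\le r_0^{1+\theta}$, by Lemma 3.3 or trivially if $r_0\in\{0,1\}$. This proves (3.6).

*Affine images.* Preimages under an affine map preserve closedness and λ-triples. So we may define $\mathcal G$ through preimages, and all three statements carry over.

*Weak limits.* Let $\mathbf P_k\to\mathbf P$, where the theorem holds for $\mathbf P_k$ with a function $\mathcal G_k$. Denote by $A^\varepsilon$ the closed ε-neighbourhood of $A$, and define

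$$\mathcal G(A)=\limsup_{\varepsilon\downarrow0}\ \limsup_{k\to\infty}\ \mathcal G_k(A^\varepsilon).$$

The neighbourhoods of a λ-triple form a λ-triple, so (i) holds. By the portmanteau theorem,

$$\mathbf P(A)\le\liminf_k\mathbf P_k(A^\varepsilon)\le\limsup_k\mathbf P_k(A^\varepsilon)\le\mathbf P(A^\varepsilon),$$

and $\mathbf P(A^\varepsilon)\downarrow\mathbf P(A)$ as $\varepsilon\downarrow0$. All bounds in (ii) and (3.6) are continuous and monotone in the measures of the sets. They therefore pass to the limit. ∎

Thus the set function $e^{-\mathcal G}$ is exactly log-concave. On a closed set of measure $1-r$ it lies between $1-\Psi(r)$ and $1-r$. Induction on (i), with closures of the partial sums, gives an inequality for any number of sets.

**Corollary 3.1** *Let $\mathbf P\in\mathcal P_\alpha$, and let $\lambda_1,\dots,\lambda_k>0$ sum to one. If closed sets satisfy $A\supseteq\sum_j\lambda_jA_j$, then*

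$$\mathbf P(A)\ge\exp\Bigl(-\sum_j\lambda_j\Psi\bigl(1-\mathbf P(A_j)\bigr)\Bigr).$$

## 4 Approximate optimization of probability functions

### 4.1 Problem formulation

Throughout this section $\mathbf P\in\mathcal P_\alpha$, the set $X\subseteq\mathbb R^n$ is convex, and $f:X\times\mathbb R^m\to[-\infty,\infty)$ is upper semicontinuous and jointly quasi-concave. We consider the problem

$$F(x)=\mathbf P\{f(x,\omega)\ge c\}\to\max_{x\in X}.$$

Denote the optimal risk and the chance-constrained sets by

$$r^*=\inf_{x\in X}r(x),\qquad X(r)=\{x\in X:r(x)\le r\}.$$

The sets $H(x)=\{\omega:f(x,\omega)\ge c\}$ are closed. For $x_\lambda=(1-\lambda)x+\lambda y$, quasi-concavity shows that $H(x),H(y),H(x_\lambda)$ form a λ-triple.

**Theorem 4.1** *There is a convex function $G:X\to[0,+\infty]$ such that*

$$r(x)\le-\ln F(x)\le G(x)\le\Psi(r(x)),\qquad x\in X.$$

*In particular, $\operatorname{conv}X(r)\subseteq X(\Psi(r))$ for $0\le r<1$.*

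**Proof.** Take $G(x)=\mathcal G(H(x))$ and apply Theorem 3.1. The convex set $\{G\le\Psi(r)\}$ contains $X(r)$ and is contained in $X(\Psi(r))$. ∎

### 4.2 Local solutions

A function uniformly close to a convex one can still have poor local minima. Inequality (3.6) excludes this at small optimal risk. Define

$$\Lambda(r)=\frac{r-r^{1+\theta}}{1-r},\quad 0\le r<1,\qquad \Phi(u)=u+(u/\theta)^{1+\theta},\quad u\ge0 .$$

Since $1-r^\theta\ge\theta(1-r)$, we have $\Lambda(r)\ge\theta r$. Also $\Lambda(r)\ge r-r^{1+\theta}$. Hence

$$\Lambda(r)\le u\quad\Longrightarrow\quad r\le\Phi(u). \tag{4.1}$$

If $F(x)>0$ and $F(y)>0$, then (3.6) takes the form

$$F(x_\lambda)\ge F(x)\bigl(1+\lambda\Lambda(r(x))\bigr)e^{-\lambda\Psi(r(y))}. \tag{4.2}$$

Consequently the lower directional derivative satisfies

$$F'_-(x;y-x):=\liminf_{\lambda\downarrow0}\frac{F(x_\lambda)-F(x)}\lambda\ge F(x)\bigl(\Lambda(r(x))-\Psi(r(y))\bigr). \tag{4.3}$$

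Call $x\in X$ *stationary* if $F'_-(x;y-x)\le0$ for all $y\in X$. Every local maximum is stationary.

**Theorem 4.2** *(i) Every stationary point $x$ with $F(x)>0$ satisfies $r(x)\le\Phi(\Psi(r^*))$. In particular,*

$$r(x)\le r^*+C_1(r^*)^{1+\theta},$$

*where $C_1$ depends only on α.*

*(ii) Let $f_0:X\to\mathbb R$ be convex, let $0<r\le1/2$, and let $x$ be a local minimizer of $f_0$ on $X(r)$. Put $r'=r-(2+2^dC)r^{1+\theta}$. Then $f_0(x)\le f_0(y)$ for all $y\in X(r')$.*

**Proof.** (i) By (4.3), $\Lambda(r(x))\le\Psi(r(y))$ for all $y\in X$ with $F(y)>0$. Let $r(y)\to r^*$ and use (4.1). For $r^*\le1/2$ the second bound follows from the definitions of Φ and Ψ. For $r^*>1/2$ it is trivial when $C_1\ge2$.

(ii) Suppose that $y\in X(r')$ and $f_0(y)<f_0(x)$. Then

$$\Psi(r(y))\le r'+2^dCr^{1+\theta}<r-r^{1+\theta}\le\Lambda(r).$$

If $r(x)<r$, the right side of (4.2) exceeds $1-r$ for small λ by continuity. If $r(x)=r$, the same holds because its derivative at $\lambda=0$ is positive. In both cases $x_\lambda\in X(r)$ for small λ. Since $f_0(x_\lambda)<f_0(x)$, this contradicts local minimality. ∎

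The next two examples show which features of these results are necessary.

**Example 4.1** *(Order of the error). In Example 1.1 let $X=\{x\ge0:\sum_ix_i=a\}$, where $(1+a)^{-\nu}=1-r$. The vertices are global maxima and have risk $r$. The barycentre is stationary by symmetry. As $N\to\infty$ its risk tends to*

$$1-e^{-\nu a}=r+\frac{r^2}{2\nu}+O(r^3).$$

*Hence $1+\theta$ cannot be replaced by an exponent above 2 in Theorems 3.1, 4.1 or 4.2(i).*

*If instead $r$ is fixed and $\nu\to0$, then $\nu a\to\infty$ and this limiting risk tends to one. So there is no analogous result for the class of all quasi-concave factors ($\alpha=-\infty$).*

**Example 4.2** *(Low reliability). In Example 1.1 take $N=2$, and let $X$ be the segment from $(a,0)$ to $(0,1)$, with $a\ge1$. Along the segment,*

$$F=\bigl((1+(1-\lambda)a)(1+\lambda)\bigr)^{-\nu},\qquad 0\le\lambda\le1 .$$

*The global maximum is $2^{-\nu}$. The derivative of $\ln F$ at $\lambda=0$ equals $-\nu/(1+a)$. So $(a,0)$ is a strict local maximum, and its value $(1+a)^{-\nu}$ can be arbitrarily small. Local maxima can therefore be guaranteed to be good only when the optimal risk is small enough in terms of α.*

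### 4.3 Stochastic quasi-gradient method

We now assume in addition that:

- $X$ is compact with diameter $D$, and $r^*\le1/2$;
- $f$ is finite and jointly concave on $\mathbb R^n\times\mathbb R^m$;
- a measurable supergradient $g(x,\omega)\in\partial_xf(x,\omega)$ is available, with $\|g(x,\omega)\|\le L$ for all $x\in X$ and all ω.

We use the smoothing device of [17], but with a heavy-tailed kernel. Let τ have law $\pi$ and be independent of ω. For $\varepsilon>0$ put

$$F_\varepsilon(x)=\Pr\{f(x,\omega)+\varepsilon\tau\ge c\}=\int\tilde\chi\Bigl(\frac{f(x,\omega)-c}\varepsilon\Bigr)\mathbf P(d\omega),$$

where $\tilde\chi(u)=(1+\max(0,-u))^{-\nu}$. Let $r_\varepsilon=1-F_\varepsilon$, and note that $r_\varepsilon(x)\le r(x)$. The law of $(\omega,\tau)$ belongs to $\mathcal P_\alpha$ and $f+\varepsilon\tau$ is jointly concave. Therefore (4.3) holds for $F_\varepsilon$ with the same constants.

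Set $\tilde\chi'(0)=0$ and

$$\xi(x,\omega)=\frac1\varepsilon\,\tilde\chi'\Bigl(\frac{f(x,\omega)-c}\varepsilon\Bigr)g(x,\omega).$$

Starting from any $x^0\in X$, the method computes

$$x^{k+1}=\Pi_X\bigl(x^k+\rho\,\xi(x^k,\omega^k)\bigr),\qquad k=0,1,\dots$$

Here $\Pi_X$ is the Euclidean projection and the $\omega^k$ are independent observations from $\mathbf P$. The method uses neither the function $G$ nor the decomposition of $\mathbf P$ into factors.

### 4.4 Rate of convergence

From now on $\mathbf E$ denotes expectation over the observations.

**Theorem 4.3** *Under the assumptions of Section 4.3, let $\delta>0$ and $\rho=\delta\varepsilon^2/(\nu L)^2$. Let $T$ be the first index $k$ for which*

$$r_\varepsilon(x^k)\le\Phi\bigl(\Psi(r^*)+\delta\bigr).$$

*Then*

$$\mathbf ET\le T_0:=\frac{2\nu^2}{\delta^2}\Bigl(1+\frac{LD}\varepsilon\Bigr)^{\nu+2}.$$

**Proof.** The function $F$ is upper semicontinuous, so it has a maximizer $x^*\in X$. Since $f(x,\omega)\ge f(x^*,\omega)-LD$, we have

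$$F_\varepsilon(x)\ge F_0:=\tfrac12(1+LD/\varepsilon)^{-\nu},\qquad x\in X.$$

From $0\le\tilde\chi'\le\nu\tilde\chi$ and $\tilde\chi\le1$ we obtain

$$\mathbf E\|\xi(x,\omega)\|^2\le(\nu L/\varepsilon)^2F_\varepsilon(x). \tag{4.4}$$

The function $\tilde\chi$ is nondecreasing and Lipschitz. Its one-sided derivative at $u$ in a direction $w$ is at most $\tilde\chi'(u)w$, also at $u=0$. By concavity,

$$f(x+\lambda(x^*-x),\omega)\le f(x,\omega)+\lambda\langle g(x,\omega),x^*-x\rangle .$$

Dominated convergence, (4.3) and the bound $r_\varepsilon(x^*)\le r^*$ now give

$$\langle\mathbf E\xi(x,\omega),x^*-x\rangle\ge(F_\varepsilon)'_-(x;x^*-x)\ge F_\varepsilon(x)\bigl(\Lambda(r_\varepsilon(x))-\Psi(r^*)\bigr). \tag{4.5}$$

For $k<T$, implication (4.1) shows that $\Lambda(r_\varepsilon(x^k))>\Psi(r^*)+\delta$. On this event, (4.4) and (4.5) yield

$$\begin{aligned}
\mathbf E\bigl[\|x^{k+1}-x^*\|^2\mid x^0,\dots,x^k\bigr]
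&\le\|x^k-x^*\|^2-\bigl(2\rho\delta-\rho^2(\nu L/\varepsilon)^2\bigr)F_\varepsilon(x^k)\\
&\le\|x^k-x^*\|^2-\rho\delta F_0 .
\end{aligned}$$

Summing up to $\min(T,K)$ gives $\rho\delta F_0\,\mathbf E\min(T,K)\le D^2$. Let $K\to\infty$ and substitute the values of ρ and $F_0$. ∎

The index $T$ is not observed, but a good iterate can be selected from a new sample.

**Corollary 4.1** *Under the same assumptions let $h>0$, $\delta\in(0,1)$, $\beta\in(0,1/2)$ and $\varepsilon=h\delta^{1/\nu}$. Make $K=\lceil T_0/\beta\rceil$ steps. Estimate $F_\varepsilon$ at $x^0,\dots,x^K$ by sample means over $\lceil\ln(2(K+1)/\beta)/(2\delta^2)\rceil$ new observations, and let $\hat x$ have the largest estimate. Then, with probability at least $1-2\beta$,*

$$\mathbf P\{f(\hat x,\omega)<c-h\}\le\Phi\bigl(\Psi(r^*)+\delta\bigr)+3\delta .$$

**Proof.** By Markov's inequality $T\le K$ with probability at least $1-\beta$. By Hoeffding's inequality all estimates are accurate to within δ with probability at least $1-\beta$. On both events $r_\varepsilon(\hat x)\le r_\varepsilon(x^T)+2\delta$.

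If $f<c-h$, then $\tilde\chi((f-c)/\varepsilon)\le(\varepsilon/h)^\nu=\delta$. Hence $\mathbf P\{f(\hat x,\omega)<c-h\}\le r_\varepsilon(\hat x)+\delta$. ∎

The risk bound is $r^*+O((r^*)^{1+\theta}+\delta)$, with a constant depending only on α. For fixed α, the number of observations and of evaluations of $f$ and $g$ is polynomial in $LD/h$, $1/\delta$ and $1/\beta$. It does not otherwise depend on $n$, $m$ or the number of factors.

## 5 Conclusions

Independence can destroy the quasi-concavity of α-concave measures when α < 0. We have shown that, for finite α, the defect on sets of measure $1-r$ is at most of order $r^{1+\theta}$, whatever the number of factors. The estimate is preserved by affine maps and weak limits, so it also covers stable laws. For upper semicontinuous, jointly quasi-concave gains, chance-constrained sets are convex up to a vanishing relative change of the risk level. Local solutions with positive reliability are globally optimal in the same sense. The same inequality gives a global guarantee for the stochastic quasi-gradient method under the assumptions of Section 4.3.

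We have not determined the best exponent in the error term. It is at most 2, and at least $2\nu/(\nu+1)$ for $\nu\ge2$ and $1+\nu^2/(\nu^2+8)$ for $\nu\le2$. The constant $C$ has not been optimized and is large for small ν.
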